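# A TIGHT CONDITION-NUMBER LOWER BOUND ON THE NUMBER OF PIVOTS OF DANTZIG'S SIMPLEX METHOD FOR STRICTLY CONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Zhang, and Pang bounded the iteration count of the Dantzig–van de Panne–Whinston simplex method for nonnegatively constrained strictly convex quadratic programs by an expression involving the condition number of the Hessian, and asked whether it can be improved. For every $n$ and every $1\le\kappa\le 2^{n/4}$, we construct such a program with $n$ variables and condition number at most $\kappa$ on which the method, started at the origin with the least reduced cost rule, makes $\Omega(n\kappa)$ pivots. A short complementary argument shows that $4n\kappa$ major cycles always suffice under this rule, so the worst case in this range is $\Theta(n\kappa)$. The same conclusions hold for the Lawson–Hanson algorithm for nonnegative least squares.

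**Keywords.** Simplex methods, convex quadratic programs, nonnegative least squares, condition number, Klee–Minty cube, lower bounds

## 1. Introduction

This paper concerns the number of pivots that the simplex method of Dantzig [3] and van de Panne–Whinston [13], abbreviated as the DvPW algorithm, needs to solve the quadratic program (QP)

$$\underset{z\in\mathbb R^n_+}{\textbf{minimize}}\ \ v(z)\triangleq\tfrac12\,z^\top Mz+q^\top z, \tag{1}$$

where $M$ is symmetric positive definite. The entering variable is always one with the least reduced cost. We ask how large the number of pivots can be when only $n$ and $\operatorname{cond}(M)\triangleq\lambda_{\max}(M)/\lambda_{\min}(M)$ are prescribed. Since each iteration minimizes $v$ exactly over a subspace, one might hope for the square-root dependence on $\operatorname{cond}(M)$ of the conjugate gradient method. We show that the dependence is linear. We first review the earlier results.

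**Upper bounds:** Let $\gamma_{\rm qp}$ and $\delta_{\rm qp}$ be the largest and the smallest positive components of the basic feasible solutions of (1). Han, Zhang, and Pang [7, Theorem 2] proved that the algorithm stops within

$$1+8\left(\frac{n\,\gamma_{\rm qp}}{\delta_{\rm qp}}\right)^{2}\operatorname{cond}(M) \tag{2}$$

major cycles. Their proof passes through the estimate

$$v_t-v_*\le\frac{4\,\lambda_{\max}(M)\,n^2\,\gamma_{\rm qp}^2}{t-1}, \tag{3}$$

where $v_t$ is the objective value at the start of major cycle $t$ and $v_*$ is the optimal value. They left open whether (2) can be improved.

For $M=A^\top A$ and $q=-A^\top b$, the DvPW algorithm is the Lawson–Hanson algorithm [11]. Fujishige, Kitahara, and Végh [6] bounded the iteration count of the latter by a polynomial in the dimensions, $\|A\|$, and a circuit imbalance measure. For a different method, Bard's principal pivoting, Chen and Xia [1] obtained the order $\Theta(n)$ when the $\infty$-norm of the Cayley transform of $M$ is at most a fixed number below one.

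**Lower bounds:** Kitahara and Mizuno [9] tested their pivot bound for linear programs on a variant of the Klee–Minty cube [10] whose data grow only as fast as the number of pivots. De Loera, Haddock, and Rademacher [4] gave an exponential example for Wolfe's minimum-norm-point method with the minnorm rule.

The closest work to ours is by Disser and Mosis [5]. They simulate the linear simplex method through a quadratic penalty, and deduce that the Lawson–Hanson algorithm makes $2^k+k+1$ insertions on a certain matrix with $k+3$ rows and $2k+2$ columns. The corresponding Hessian is singular for $k\ge2$, and their general reduction takes its penalty parameter from determinant bounds. We know of no published lower bound in terms of $\operatorname{cond}(M)$.

**Goals of this paper:** Our main result is the first of the following.

- For all $n$ and $1\le\kappa\le2^{n/4}$, we construct an instance of (1) with $\operatorname{cond}(M)\le\kappa$ that takes at least $2^{-22}n\kappa$ major cycles from $z=0$, however ties are broken; see Theorem 1. Some exponential restriction on $\kappa$ is necessary, because there are only $2^n$ bases.
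- We show that this order cannot be exceeded: every run has at most $4n\operatorname{cond}(M)$ major cycles; see Theorem 2. Thus (2) can be improved to $4n\operatorname{cond}(M)$, and in the above range no bound in terms of $n$ and $\operatorname{cond}(M)$ alone is better by more than a constant factor.
- We extend the lower bound to Hessians with unit diagonal, for $\kappa\le2^{n/8}$. We also show that (3) is sharp up to an absolute constant for $n\ge64$ and $n\le t\le2^{n/4}$; see Propositions 2 and 3.

The construction starts from a cube like that of [9] and, as in [5], replaces its equations by penalties. Two further ingredients are needed. First, the penalty weights must stay bounded while a strictly convex term of order $1/\kappa$ is added, so we cannot pass to a limiting linear program. Second, one traversal of a cube gives about $\kappa$ pivots with about $\log\kappa$ variables, so independent cubes give only $n\kappa/\log\kappa$ pivots. We therefore attach *switches*, each of which costs two variables and forces another complete traversal.

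## 2. The DvPW Algorithm

We recall the algorithm from [2, Algorithm 4.2.11] and [7, Section 3]. The vector of reduced costs is $w\triangleq q+Mz$. A *basic feasible solution* is a point $z\ge0$ together with a set $\alpha$ of basic indices such that $w_i=0$ for $i\in\alpha$ and $z_i=0$ for $i\notin\alpha$. Starting at the origin means starting with $\alpha=\emptyset$.

If $w\ge0$, the algorithm stops. Otherwise a *major cycle* selects an index $r$ whose reduced cost $\bar w_r$ is least. It increases $z_r$ while keeping $w_\alpha=0$ and the other nonbasic variables at zero. A basic variable that blocks this movement by falling to zero is pivoted out of $\alpha$, and the increase continues. When $w_r$ reaches zero, a last pivot adds $r$ to $\alpha$.

Between pivots, the point moves straight toward the minimizer of $v$ over the coordinates in $\alpha\cup\{r\}$. This is also the movement in the Lawson–Hanson algorithm. We use only the following properties of a major cycle, which hold however ties and degenerate pivots are handled.

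**(P1)** The point follows a continuous piecewise linear path in $\mathbb R^n_+$. Nonbasic variables other than $z_r$ stay at zero, basic variables have zero reduced cost, and a variable leaves the basis only when its value is zero.

**(P2)** As a function of $z_r$, the reduced cost $w_r$ increases from $\bar w_r$ to $0$. Its slopes are the Schur complements $M_{rr}-M_{r\alpha}(M_{\alpha\alpha})^{-1}M_{\alpha r}\in(0,M_{rr}]$.

The next lemma is [7, Lemma 2 and Remark 1] with a slightly better constant.

**Lemma 1** (Decrease in a major cycle)**.** A major cycle lowers $v$ by at least $\bar w_r^2/(2M_{rr})$.

*Proof.* By (P1), $dv/dz_r=w_r$ along the path. By (P2), $w_r\le\min\{0,\bar w_r+M_{rr}z_r\}$, and the final value of $z_r$ is at least $|\bar w_r|/M_{rr}$. Integration gives the claim. □

Consequently no basis recurs at the start of a major cycle, and the algorithm is finite. Each major cycle has one pivot that enlarges $\alpha$, and all other pivots shrink $\alpha$. A run with $T$ major cycles therefore has between $T$ and $2T+n$ pivots, so it suffices to count major cycles.

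## 3. A Klee–Minty Cube with Switches

### 3.1. The instance

Fix an integer $m\ge1$ and let

$$H\triangleq2^{m+1},\qquad\eta\triangleq\frac1{100},\qquad\mu\triangleq\frac\eta H,\qquad a_k\triangleq2^k-1,\qquad\varepsilon_j\triangleq(-1)^{j-1}.$$

Note that $m\le H/4$. There are $4m$ nonnegative variables $\zeta=(x,y,u,s)$, arranged in pairs. For $k,j\in\{1,\dots,m\}$, we call $(x_k,y_k)$ *level* $k$ and $(u_j,s_j)$ *switch* $j$. The two variables of a pair are *partners*.

Write $\ell_k\triangleq x_k+y_k$ and $h_k\triangleq y_k-x_k$, with $\ell_0=h_0=0$. Thus $|h_k|\le\ell_k$. The $2m$ *residuals* are

$$\rho_k\triangleq\ell_k-h_{k-1}-a_k,\qquad\pi_j\triangleq u_j+s_j-8H\qquad(1\le k,j\le m).$$

Define also

$$p\triangleq-4H+\sum_{j=1}^m\varepsilon_ju_j,\qquad f\triangleq4\mu\,(p-h_m),$$

$$g(\zeta)\triangleq\frac12\sum_{k=1}^m\rho_k^2+\frac12\sum_{j=1}^m\pi_j^2+2\mu\,(p-h_m)^2-34\eta\sum_{j=1}^mu_j+\frac\mu2\|\zeta\|_2^2 .$$

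The equations $\rho_k=0$ describe a Klee–Minty cube with height function $h_m$. The third term of $g$ pulls this height toward the target $p$, with force $f$. Exchanging $s_j$ for $u_j$ will move the target from one side of the cube to the other, and the fourth term makes this exchange profitable.

With the convention $\rho_{m+1}\triangleq f$, the partial derivatives of $g$ are

$$\partial_{x_k}g=\rho_k+\rho_{k+1}+\mu x_k,\qquad\partial_{y_k}g=\rho_k-\rho_{k+1}+\mu y_k, \tag{4}$$

$$\partial_{u_j}g=\pi_j+\varepsilon_jf-34\eta+\mu u_j,\qquad\partial_{s_j}g=\pi_j+\mu s_j. \tag{5}$$

We set the priorities of the variables by a bounded scaling. Give $x_k$ and $y_k$ the weight $\omega_k\triangleq2-2^{k-m}\in[1,2)$, give $u_j$ the weight $1/8$, and give $s_j$ the weight $1$. Let $\Omega$ be the diagonal matrix of these weights, and let $\mathrm{QP}_m$ be problem (1) with

$$v(z)\triangleq g(\Omega z)-g(0).$$

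We describe its points by $\zeta=\Omega z$. The reduced cost of a variable is then its weight times its partial derivative in (4) or (5).

**Lemma 2** (Conditioning)**.** The Hessian $M$ of $\mathrm{QP}_m$ has its eigenvalues in $[\mu/64,\,20]$. The ratio of these endpoints is less than $2^{m+18}$.

*Proof.* The gradients of the $2m$ residuals have squared norms at most $4$. They are mutually orthogonal: the only overlaps are between $\rho_k$ and $\rho_{k+1}$, whose coefficients on $(x_k,y_k)$ are $(1,1)$ and $(1,-1)$. The gradient of $p-h_m$ has squared norm $m+2\le H$. Hence the eigenvalues of $\nabla^2g$ lie between $\mu$ and $4+4\mu H+\mu<5$. The weights lie in $[1/8,2]$, which gives the interval. Finally, $1280/\mu=256000\cdot2^m<2^{m+18}$. □

The following maximum principle holds at every feasible basis. It will spare us from tracing the first pivots of a run.

**Lemma 3** (Size of basic solutions)**.** At a basic feasible solution, let $\theta\triangleq\max\{1,|f|\}$. Then

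$$\ell_k\le\beta_k\triangleq2^{k+1}-2+k(\theta-1)\qquad(0\le k\le m).$$

*Proof.* Let $D_k\triangleq\ell_k-\beta_k$. We have $D_0=0$ and $\beta_k-\beta_{k-1}=a_k+\theta$. Suppose that $\max_kD_k>0$, and let $k\ge1$ be the smallest maximizer. Then $\ell_k>0$ and

$$\rho_k\ge\ell_k-\ell_{k-1}-a_k=\theta+D_k-D_{k-1}>\theta.$$

A positive variable has zero partial derivative, so (4) gives $\rho_k\le|\rho_{k+1}|$. This excludes $k=m$. For $k<m$ there are three cases.

- If $x_k>0$ and $y_k>0$, adding the equations in (4) gives $2\rho_k=-\mu\ell_k<0$.
- If only $y_k>0$, then $h_k=\ell_k$ and $\rho_k\le\rho_{k+1}=\theta+D_{k+1}-D_k\le\theta$.
- If only $x_k>0$, then $h_k=-\ell_k$ and $\rho_k\le-\rho_{k+1}\le a_{k+1}-\ell_k<a_{k+1}-\beta_k\le1$.

Each case contradicts $\rho_k>\theta$. □

### 3.2. Regular solutions

Call a basic feasible solution *regular* if

(a) exactly one variable of each pair is basic;

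(b) all $2m$ residuals are less than $1$ in absolute value; and

(c) $\chi\triangleq\sum_{j:\,u_j>0}\varepsilon_j$ equals $0$ or $1$.

We record some estimates at any point $\zeta\ge0$ whose residuals are at most $1$ in absolute value. Induction on $\ell_k=\rho_k+h_{k-1}+a_k$ gives the bounds on $\ell_k$ below, and the other two bounds follow at once:

$$1+\rho_k\le\ell_k\le2^{k+1}-2,\qquad\mu\sum_{k=1}^m\ell_k\le2\eta,\qquad\mu(u_j+s_j)\le9\eta. \tag{6}$$

In particular $|h_m|\le H$, and (b) implies that every pair has a positive member. If moreover $|f|\le24\eta$, then (5) gives

$$\partial_{u_j}g-\partial_{s_j}g=\varepsilon_jf-34\eta+\mu(u_j-s_j)\in[-67\eta,\,-\eta]. \tag{7}$$

If each switch has a zero member and (c) holds, then

$$p=4H(2\chi-1)+\sum_{j:\,u_j>0}\varepsilon_j\pi_j,\qquad\text{and hence}\qquad8\eta\le(2\chi-1)f\le24\eta. \tag{8}$$

Indeed, both the sum and $h_m$ are at most $H$ in absolute value. Thus (6), (7), and (8) all hold at a regular solution.

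**Lemma 4** (One basic variable in each level)**.** Suppose that a basic feasible solution has at least one basic variable in every level, that $\ell_k\le2^{k+1}-2$ for all $k$, and that $8\eta\le|f|\le24\eta$. Then every level has exactly one basic variable, and $|\rho_k|\le26\eta$ for all $k$.

*Proof.* By (4), $|\rho_k|$ and $|\rho_{k+1}|$ differ by at most $\mu\ell_k$. Since $\mu\sum_k\ell_k\le2\eta$, we get $6\eta\le|\rho_k|\le26\eta$ for $1\le k\le m+1$. If $x_k$ and $y_k$ were both basic, subtracting the equations in (4) would give $|\rho_{k+1}|=\mu|h_k|/2\le\eta/2$, which is impossible. □

**Lemma 5** (The initial phase)**.** Every run started at the origin reaches a regular solution at which all $u_j$ are nonbasic.

*Proof.* Consider any basic feasible solution at which all $u_j$ are nonbasic, so that $p=-4H$. By Lemma 3,

$$|f|\le4\mu(5H+m\theta)\le20\eta+\eta\theta<\theta.$$

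Hence $\theta=1$. Lemma 3 now gives $\ell_k\le2^{k+1}-2$ for all $k$, and so $12\eta\le-f\le20\eta$.

If some $s_j$ is nonbasic, its reduced cost is $-8H$. Every $u_i$ has reduced cost at least $-(8H+54\eta)/8$, which is larger.

If all $s_j$ are basic, then $s_j=8H/(1+\mu)$ and $-8\eta\le\pi_j\le0$. Every $u_i$ then has reduced cost at least $-62\eta/8>-1$. Suppose in addition that level $k$ has no basic variable. Then $\rho_k=-h_{k-1}-a_k\le-1$, and the two derivatives in (4) add up to $2\rho_k$. So $x_k$ or $y_k$ has reduced cost at most $-1$.

Thus, as long as some pair has no basic variable, the algorithm neither stops nor selects any $u_i$. Being finite, it reaches a solution at which every pair has a basic variable and all $u_j$ are nonbasic. This solution is regular by Lemma 4 and the above bound on $\pi_j$. □

At a regular solution, let $\sigma_k\triangleq1$ if $y_k$ is basic and $\sigma_k\triangleq-1$ if $x_k$ is basic. Let $\sigma_{m+1}\triangleq2\chi-1$, which is the sign of $f$. Level $k$ is *eligible* if $\sigma_k\sigma_{k+1}\cdots\sigma_{m+1}=-1$. Switch $j$ is *eligible* if $u_j$ is nonbasic and $\varepsilon_j=-\sigma_{m+1}$.

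**Lemma 6** (The entering variable)**.** At a regular solution the following statements hold.

(A) If some level is eligible, the algorithm selects the nonbasic variable of the eligible level with the smallest index. The partial derivative of this variable lies in $[-54\eta,-10\eta]$.

(B) If no level is eligible but some switch is, the algorithm selects the variable $u_j$ of an eligible switch. Its partial derivative lies in $[-67\eta,-\eta]$.

*Proof.* The basic variable of level $k$ gives the equation $\rho_k-\sigma_k\rho_{k+1}+\mu\ell_k=0$. Its nonbasic partner therefore has the partial derivative

$$W_k\triangleq\rho_k+\sigma_k\rho_{k+1}=2\rho_k+\mu\ell_k=2\sigma_k\rho_{k+1}-\mu\ell_k.$$

Put $W_{m+1}\triangleq2f$ and $\ell_{m+1}\triangleq0$. By (6),

$$|W_k-\sigma_kW_{k+1}|\le\mu(\ell_k+\ell_{k+1})\le3\eta\,2^{k-m}\qquad(1\le k\le m). \tag{9}$$

The right-hand sides add up to less than $6\eta$, and $\sigma_{m+1}W_{m+1}\in[16\eta,48\eta]$ by (8). Hence

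$$10\eta\le\sigma_k\cdots\sigma_{m+1}W_k\le54\eta.$$

So $W_k<0$ exactly when level $k$ is eligible. For $k<m$ we have $\omega_k-\omega_{k+1}=2^{k-m}$, and (9) yields

$$\omega_k|W_k|-\omega_{k+1}|W_{k+1}|\ge2^{k-m}|W_k|-6\eta\,2^{k-m}>0.$$

Therefore $\omega_1|W_1|>\cdots>\omega_m|W_m|\ge10\eta$.

By (7), a nonbasic $s_j$ has a positive reduced cost, and a nonbasic $u_j$ has a reduced cost in $[-67\eta/8,-\eta/8]$. Since $67/8<10$, statement (A) follows.

If $u_j$ is nonbasic, then $s_j=8H/(1+\mu)$, so that

$$\partial_{u_j}g=\varepsilon_jf-34\eta-\frac{8\eta}{1+\mu}.$$

This is strictly smaller for $\varepsilon_j=-\sigma_{m+1}$ than for $\varepsilon_j=\sigma_{m+1}$, which proves (B). □

**Lemma 7** (The leaving variable)**.** In both cases of Lemma 6, the major cycle removes the partner of the entering variable from the basis, removes no other variable, and ends at a regular solution.

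*Proof.* We first show that (b) holds along the whole path of the cycle. Otherwise, consider the first point at which it fails. By continuity, all residuals are at most $1$ in absolute value there, so (6) applies. Before that point every pair has a positive member. Hence, in each pair other than the entering pair, the initially basic variable has stayed positive and its partner has stayed at zero. By (P1) and continuity, the partial derivative of that variable is still zero at the point considered.

Let $U$ be the set of indices $i$ such that $u_i$ was basic at the start of the cycle, and let $\sigma_{m+1}$ have its initial value. In case (A),

$$p=4H\sigma_{m+1}+\sum_{i\in U}\varepsilon_i\pi_i.$$

In case (B), with $u_j$ entering,

$$p=\sigma_{m+1}(4H-u_j)+\sum_{i\in U}\varepsilon_i\pi_i,\qquad0\le u_j\le8H+1,\qquad|U|\le m-1.$$

In either case $|p|\le4H+m\le5H$, and so $|f|\le24\eta$.

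By (P2), the partial derivative of the entering variable lies between its initial value and zero. Thus (4) gives $|\rho_k|\le|\rho_{k+1}|+\mu\ell_k$ for every level, except that $54\eta$ must be added for the entering level in case (A). Summing these inequalities, we obtain

$$|\rho_k|\le24\eta+2\eta+54\eta<1\qquad(1\le k\le m).$$

For each switch $i$, either $\partial_{s_i}g=0$ or $\partial_{u_i}g\in[-67\eta,0]$. In the first case $|\pi_i|\le9\eta$. In the second,

$$\pi_i=\partial_{u_i}g+(34\eta-\varepsilon_if-\mu u_i),$$

where the term in parentheses lies in $[\eta,58\eta]$, so $|\pi_i|\le66\eta<1$. Thus (b) holds at the point where it was supposed to fail, a contradiction.

It follows that (b) holds on the whole path, as does the bound $|f|\le24\eta$. Every pair keeps a positive member, so only the partner of the entering variable can leave the basis.

Now consider the end of the cycle. In case (A), the switches have kept their basic variables, so (8) holds. Lemma 4 then shows that the partner has left. In case (B), (7) shows that $u_j$ and $s_j$ cannot both be basic, so $s_j$ has left. In that case $\chi$ has become $\chi-(2\chi-1)=1-\chi$. In both cases (a), (b), and (c) hold. □

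### 3.3. The number of major cycles

The remaining step is the usual binary counter for Klee–Minty paths; compare [1, Theorem 3.1].

**Proposition 1.** Every run of the DvPW algorithm on $\mathrm{QP}_m$ from the origin has at least $m2^m$ major cycles. At least $m(2^m-1)$ of them lower the objective by at least $1/4000$ each.

*Proof.* Follow the run from the regular solution given by Lemma 5. At a regular solution, define

$$C\triangleq\sum_{k:\ \text{level }k\text{ is eligible}}2^{k-1}.$$

Suppose that $C>0$, and let $k$ be the smallest eligible level. By Lemmas 6 and 7, the next cycle reverses $\sigma_k$ and no other sign. Level $k$ ceases to be eligible, the levels below it become eligible, and those above it are unaffected. So $C$ decreases by exactly one.

Suppose that $C=0$ and that exactly $i<m$ of the variables $u_j$ are basic. By (c), $\lceil i/2\rceil$ of them have $\varepsilon_j=1$ and $\lfloor i/2\rfloor$ have $\varepsilon_j=-1$. The sign required for eligibility is $-\sigma_{m+1}=(-1)^i$. There are $\lceil m/2\rceil$ positive and $\lfloor m/2\rfloor$ negative switches, so an eligible switch exists. By Lemmas 6 and 7, the next cycle raises $i$ by one and reverses $\sigma_{m+1}$ only. This resets $C$ to $2^m-1$.

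The counter is therefore reset $m$ times, and each reset is followed by $2^m-1$ cycles of type (A). Each cycle of type (A) has $|\bar w_r|\ge10\eta$. By Lemmas 1 and 2, it lowers $v$ by at least $(10\eta)^2/40=1/4000$. □

For $n\ge4m$, let $\mathrm{QP}_{m,n}$ be the direct sum of $\lfloor n/(4m)\rfloor\ge n/(8m)$ copies of $\mathrm{QP}_m$, completed to $n$ variables by terms $\frac12z_i^2+z_i$. The added variables vanish at every basic feasible solution, and the eigenvalues of the Hessian still lie in $[\mu/64,20]$.

A major cycle changes only the copy that contains the entering variable, and that variable has the least reduced cost within its copy. Hence the cycles that belong to one copy form a complete run on $\mathrm{QP}_m$, to which Proposition 1 applies.

**Theorem 1.** Let $n\ge1$ and $1\le\kappa\le2^{n/4}$. There is an instance of (1) with $n$ variables, rational data, and $\operatorname{cond}(M)\le\kappa$ on which the DvPW algorithm with the least reduced cost rule, started at the origin, takes at least $2^{-22}n\kappa$ major cycles, however ties are broken.

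*Proof.* If $\kappa<2^{19}$, take $M=I$ and $q=-\mathbf 1$, which needs $n$ major cycles. Otherwise let $m\triangleq\lfloor\log_2\kappa\rfloor-18$. Then $m\ge1$, $4m\le n$, and $2^{m+18}\le\kappa<2^{m+19}$. By Lemma 2, the Hessian of $\mathrm{QP}_{m,n}$ has condition number at most $\kappa$. By Proposition 1, the number of major cycles is at least

$$\frac n{8m}\cdot m2^m\ge2^{-22}n\kappa.\qquad\square$$

**Remark 1.** Taking $\kappa=2^{n/4}$ rules out every bound of the form $\operatorname{poly}(n)\operatorname{cond}(M)^{1-\epsilon}$ with $\epsilon>0$. The ratio $\gamma_{\rm qp}/\delta_{\rm qp}$ of $\mathrm{QP}_m$ grows exponentially with $m$, so Theorem 1 makes no claim about instances in which this ratio is bounded.

## 4. A Matching Upper Bound

We now show that no example can do better than Theorem 1 by more than a constant factor. We bound the optimality gap by the optimal coordinates that are missing from the basis. This idea comes from the analysis of forward greedy selection by Shalev-Shwartz, Srebro, and Zhang [12] and by Zhang [14]. The count in [14] carries a logarithm of the condition number, which we avoid by integrating over the reduced cost.

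Let $z^*$ be the optimal solution of (1), and let $\|z^*\|_0$ be the number of its positive components.

**Theorem 2.** For every positive definite $M$, every $q$, and every starting basic feasible solution, the number $T$ of major cycles of the DvPW algorithm with the least reduced cost rule satisfies

$$T\le4\,\|z^*\|_0\,\frac{\max_iM_{ii}}{\lambda_{\min}(M)}\le4n\operatorname{cond}(M).$$

*Proof.* Assume $T\ge1$. Let $\lambda\triangleq\lambda_{\min}(M)$, $L\triangleq\max_iM_{ii}$, and $e_t\triangleq v_t-v_*$, with $e_{T+1}=0$. Let $-\tau_t$ be the least reduced cost at the start of cycle $t$. At that point $z$, with basis $\alpha$,

$$-e_t=w^\top(z^*-z)+\tfrac12(z^*-z)^\top M(z^*-z)\ge\sum_{i\notin\alpha}\left(-\tau_tz_i^*+\tfrac\lambda2(z_i^*)^2\right).$$

Hence $e_t\le\Phi(\tau_t)$, where

$$\Phi(\tau)\triangleq\sum_{i:\,z_i^*>0}z_i^*\max\left\{0,\ \tau-\tfrac\lambda2z_i^*\right\}.$$

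Since $e_1>0$, this sum is nonempty. The function $\Phi$ is continuous and unbounded, and it is strictly increasing where it is positive. It therefore has an increasing inverse $\psi$ on $(0,\infty)$, and $\psi(e)\le\tau_t$ for $0<e\le e_t$. By Lemma 1,

$$1\le\frac{2L\,(e_t-e_{t+1})}{\tau_t^2}\le2L\int_{e_{t+1}}^{e_t}\frac{de}{\psi(e)^2}.$$

Summing over $t$ and substituting $e=\Phi(\tau)$, we obtain

$$T\le2L\int_0^\infty\frac{\Phi'(\tau)}{\tau^2}\,d\tau=2L\sum_{i:\,z_i^*>0}\int_{\lambda z_i^*/2}^\infty\frac{z_i^*}{\tau^2}\,d\tau=\frac{4L\,\|z^*\|_0}\lambda.\qquad\square$$

**Corollary 1.** For $1\le\kappa\le2^{n/4}$, the largest number of major cycles under the least reduced cost rule, over all instances of (1) with $n$ variables and $\operatorname{cond}(M)\le\kappa$, lies between $2^{-22}n\kappa$ and $4n\kappa$. The largest number of pivots is also $\Theta(n\kappa)$.

## 5. Some Applications

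We give two further uses of the construction. The first concerns scaling, and the second concerns the rate (3).

### 5.1. Hessians with unit diagonal

Our instances use weights to steer the entering rule. One may ask whether normalizing the diagonal of $M$, or equivalently the columns of a least squares matrix, removes the lower bound. It does not.

**Proposition 2.** For $1\le\kappa\le2^{n/8}$, there is an instance of (1) with $n$ variables, $M_{ii}=1$ for all $i$, and $\operatorname{cond}(M)\le\kappa$ on which every run from the origin takes at least $2^{-27}n\kappa$ major cycles. In particular, this lower bound also holds for the entering rule that minimizes $w_i/\sqrt{M_{ii}}$.

*Proof.* For $\kappa<7$, take $M=I$ and $q=-\mathbf 1$. Otherwise, apply Theorem 1 with $n'\triangleq\lfloor n/2\rfloor\ge n/3$ variables and condition bound $\kappa/7\le2^{n'/4}$. Multiply the resulting objective $v'$, with data $(q',M')$, by a positive constant so that $\lambda_{\max}(M')=1$. Let $d_i\triangleq\sqrt{1-M'_{ii}}$, choose $\Lambda>\|q'\|_\infty$, and consider

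$$v(z,\xi)\triangleq v'(z)+\frac12\sum_{i=1}^{n'}(\xi_i-d_iz_i-\Lambda)^2,\qquad z,\xi\ge0.$$

The Hessian has unit diagonal. It equals $S^\top\operatorname{diag}(M',I)\,S$, where $S$ maps each pair $(z_i,\xi_i)$ to $(z_i,\xi_i-d_iz_i)$. Each $2\times2$ block of $S^\top S$ has determinant $1$ and trace at most $3$. Thus $\operatorname{cond}(S^\top S)\le\big((3+\sqrt5)/2\big)^2<7$, and the Hessian has condition number at most $\kappa$.

At a basic feasible solution with $z=0$, each $\xi_i$ is $0$ or $\Lambda$. A nonbasic $\xi_i$ has reduced cost $-\Lambda$, while $z_i$ has reduced cost at least $q'_i>-\Lambda$. So the first $n'$ cycles make all $\xi_i$ basic. From then on $\xi_i=\Lambda+d_iz_i>0$, no $\xi_i$ leaves, and the added terms have zero gradient. The rest of the run is a run on $v'$ from the origin, which has at least $2^{-22}n\kappa/21$ major cycles.

If $n$ is odd, add one independent term $\frac12z_0^2+z_0$. The condition number is unchanged, since $1$ lies between the extreme eigenvalues of a matrix with unit diagonal. □

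### 5.2. The sublinear rate

Lower bounds of order $1/t$ that rest on the sparsity of the iterates, such as the one in [8], apply only while $t$ is below the number of variables. The next result shows that (3), including its factor $n^2$, is sharp for exponentially larger $t$.

**Proposition 3.** There is an absolute constant $c>0$ with the following property. For all integers $n\ge64$ and $n\le t\le2^{n/4}$, there is an instance of (1) with $n$ variables on which every run from the origin satisfies

$$v_t-v_*\ge c\,\frac{\lambda_{\max}(M)\,n^2\,\gamma_{\rm qp}^2}{t}.$$

*Proof.* We first bound all basic feasible solutions of $\mathrm{QP}_m$. Let $\theta$ be as in Lemma 3. By (5), $\pi_j\le|f|+34\eta\le2\theta$ if $u_j>0$, and $\pi_j<0$ otherwise. So $u_j+s_j\le8H+2\theta$. Together with Lemma 3, this gives

$$|f|\le4\mu\big(4H+m(8H+2\theta)+H+m\theta\big)\le52\eta\,m+3\eta\,\theta.$$

Hence $\theta\le m$, and every component of $\zeta$ is at most $\max\{H+m^2,\,8H+2m\}\le9H$. The weights are at least $1/8$, so $\gamma_{\rm qp}\le144\cdot2^m$. The same bound holds for $\mathrm{QP}_{m,n}$.

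Choose the integer $m$ with $32t\le n2^m<64t$. Then $m\ge5$ and $2^m<t\le2^{n/4}$, so $\mathrm{QP}_{m,n}$ is defined. By Proposition 1, every run on it contains at least

$$\frac n{8m}\cdot m(2^m-1)\ge\frac{n2^m}{16}\ge2t$$

cycles that each lower the objective by at least $1/4000$. At least $t$ of them remain at the start of cycle $t$, so $v_t-v_*\ge t/4000$. On the other hand,

$$\frac{\lambda_{\max}(M)\,n^2\,\gamma_{\rm qp}^2}{t}\le20\,(144\cdot64)^2\,t.$$

Comparing the last two bounds proves the claim. □

## 6. Conclusions

For nonnegatively constrained strictly convex QPs with $n$ variables and condition number at most $\kappa\le2^{n/4}$, the DvPW algorithm with the least reduced cost rule makes $\Theta(n\kappa)$ pivots in the worst case. In this range, that determines up to a constant factor how far the bound (2) of Han, Zhang, and Pang can be improved in terms of these two parameters. We have not optimized the constant in the lower bound. Its best value remains open, as does the largest range of $\kappa$ in which the order $n\kappa$ is attained.
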